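# The price of directed p-cycles in capacitated survivable network design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much capacity cost can be lost by protecting a network against single-edge failures with directed p-cycles instead of global rerouting. For arbitrary nonnegative costs and demands, with integral or continuous capacities, the loss is at most twice the cost of an optimal unprotected network. For metric costs on a complete graph, symmetric demands and continuous capacities, it is at most once that cost, and a design meeting this bound can be found in polynomial time. Both bounds are best possible, the second even in the Euclidean plane. Hence the worst-case ratio of p-cycles to global rerouting is exactly three in the first setting and exactly two in the second. The proofs use survivability only through partition inequalities, and the metric bound needs only those of single nodes. The metric bound fails if p-cycles do not protect their chords.

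*Keywords:* Survivable network design; p-cycles; Global rerouting; Partition inequalities; Worst-case analysis

## 1. Introduction

The network design problem (NDP) asks for edge capacities of minimum cost on which a given set of commodities can be routed. A network is *survivable* if the commodities can still be served after any one edge fails. The cheapest survivable networks come from *global rerouting* (GNP), in which all flow may be rearranged after a failure. Practical schemes move only the disrupted flow, and they pay for this restriction with extra capacity.

Grover and Stamatelakis [5] propose rerouting along preconfigured cycles, called *p-cycles*, which protect their own edges as well as their chords. Rajan and Atamtürk [8] formulate a model (SNP) that chooses the flows and the slack on directed p-cycles jointly. In a more conservative variant (SDC), chords are not protected [9].

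The evidence for the efficiency of p-cycles is of two kinds. Stamatelakis and Grover [11] show that they attain upper bounds on the efficiency of a preconfigured pattern. Atamtürk and Rajan [1] show that SNP and GNP have the same minimum capacity requirement across a partition of the nodes, and report that SNP uses about 12% more capacity than GNP on random instances. Neither kind of evidence bounds the loss on a whole network.

Other protection schemes have been studied from related angles. Orlowski and Wessäly [7] compare link and path restoration computationally. Ellinas et al. [4] use cycle double covers to protect links of equal capacity with 100% redundancy. Chekuri et al. [3] give constant-factor algorithms for adding backup capacity to a given primary network. We are not aware of an earlier determination of the worst-case loss of p-cycles against global rerouting.

In this paper we ask: *if one partition cannot tell SNP from GNP, how far apart can the two models be?* Writing the name of a model for its optimal cost, we prove

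$$\mathrm{SNP}\le \mathrm{GNP}+2\,\mathrm{NDP}$$

in general, and

$$\mathrm{SNP}\le \mathrm{GNP}+\mathrm{NDP}$$

for metric costs, symmetric demands and continuous capacities. Neither bound can be improved, whatever the limiting ratio of NDP to GNP. The first rests on Seymour's theorem on sums of circuits [10]. The second, which is the main result, turns the dual prices of p-cycle protection into multipliers for the partition inequalities of single nodes.

In Section 2 we present the models. Section 3 treats arbitrary costs, and Section 4 treats metric costs. We conclude in Section 5 with the cases that remain open.

### Notations and assumptions

As in [1], $G=(N,E)$ is a complete graph, $[ij]$ is an edge, and $(ij)$, $(ji)$ are its two arcs. We assume $|N|\ge3$. A missing edge is modeled by a high cost. A unit of capacity on edge $e$ costs $h_e\ge0$ and serves both directions. As our subject is capacity efficiency, there are no flow costs. For a vector $v$ we write $v\langle H\rangle=\sum_{i\in H}v_i$. A vector in $\mathbb R_+^E$ is *metric* if it satisfies the triangle inequalities.

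Commodity $k\in K$ requires $d^k$ units from $s^k$ to $t^k$. For $S\subset N$, let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $d(S)$ be the total demand from $S$ to $N\setminus S$. Demands are *symmetric* if for each edge $e=[st]$ there is one commodity from $s$ to $t$ and one from $t$ to $s$, both with demand $d_e\ge0$.

Paths and cycles are simple, so a cycle has at least three edges. We identify them with their edge sets, and $\mathrm{ch}(C)$ is the set of chords of cycle $C$. Braces around singletons are omitted.

## 2. Survivability models

### 2.1. Mathematical formulation

A *routing* sends $d^k$ units along directed $s^k$–$t^k$ paths for each $k\in K$, with splitting allowed. Let $Y_{ij}$ be its total flow on arc $(ij)$. Let $z_c\ge0$ be the slack reserved on directed cycle $c$, and $x_e\ge0$ the capacity of edge $e$. SNP minimizes $h\cdot x$ over routings, slacks and capacities such that, for every arc $(ij)$,

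$$Y_{ij}\le \sum_{c\ni (ji)}z_c+\sum_{c:\,[ij]\in \mathrm{ch}(c)}z_c, \tag{1}$$

$$Y_{ij}+\sum_{c\ni (ij)}z_c\le x_{[ij]}. \tag{2}$$

SDC omits the second sum in (1). NDP requires only a routing with $Y_{ij}\le x_{[ij]}$ on all arcs. GNP requires, for each edge $e$, such a routing that avoids $e$.

For a model M, let $\mathcal X(\mathrm M)\subseteq\mathbb R_+^E$ be its set of feasible capacity vectors. Let $\mathrm{LP}(\mathrm M)$ be the minimum of $h\cdot x$ over this set, and $\mathrm{IP}(\mathrm M)$ the minimum over its integral points. Flows and slacks are always continuous.

### 2.2. Comparison of the survivability models

It follows from the definitions that

$$\mathcal X(\mathrm{SDC})\subseteq\mathcal X(\mathrm{SNP})\subseteq\mathcal X(\mathrm{GNP})\subseteq\mathcal X(\mathrm{NDP});$$

see [1, Proposition 1]. Every $x\in\mathcal X(\mathrm{GNP})$ satisfies the *survivable partition inequalities*

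$$x\langle\delta(S)\setminus e\rangle\ge d(S),\qquad S\subset N,\ e\in\delta(S). \tag{3}$$

These are inequalities (16) of [1] before rounding. We call those with $|S|=1$ the *node inequalities*. Table 1 summarizes our results.

**Table 1.** The price of p-cycles (suprema over all instances)

| Costs | Demands | Capacities | (SNP − GNP)/NDP | SNP/GNP |
|---|---|---|---|---|
| Arbitrary | Arbitrary | Integral or continuous | 2 | 3 |
| Metric | Symmetric | Continuous | 1 | 2 |

### 2.3. The dual problem for symmetric demands

Call $\mu\in\mathbb R_+^E$ *admissible* if

$$\mu\langle C\rangle+2\mu\langle \mathrm{ch}(C)\rangle\le h\langle C\rangle\quad\text{for every cycle } C. \tag{4}$$

Let $\mathrm{dist}_{h+\mu}(e)$ be the distance between the ends of $e$ under the lengths $h+\mu$.

**Lemma 1.** *For symmetric demands,*

$$\mathrm{LP}(\mathrm{SNP})=\max\Big\{\sum_{e\in E}d_e\,\mathrm{dist}_{h+\mu}(e):\ \mu\text{ admissible}\Big\}.$$

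*The same holds for SDC if the chord term is dropped from (4).*

**Proof.** Reversing all paths and cycles of a solution gives another solution with the same capacities. By averaging the two, we may assume that each undirected path $P$ carries the same flow $f_P$ in both directions, and that each undirected cycle $C$ has the same slack $\zeta_C$ in both orientations. After eliminating $x$ by (2), the problem becomes

$$\begin{aligned}
\min\ \ &\sum_P h\langle P\rangle f_P+\sum_C h\langle C\rangle\zeta_C\\
\text{s.t.}\ \ &\sum_{P\text{ joins }s,t}f_P=d_{[st]}, &&[st]\in E,\\
&\sum_{P\ni e}f_P\le\sum_{C\ni e}\zeta_C+2\sum_{C:\,e\in\mathrm{ch}(C)}\zeta_C, &&e\in E,
\end{aligned}\tag{5}$$

with $f,\zeta\ge0$. It is feasible because every edge lies on a triangle. The claim is linear programming duality, with $\mu$ the multipliers of the last constraints. For SDC the chord sum is absent. ∎

## 3. Arbitrary costs

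In this section costs and demands are unrestricted. We first recall Seymour's theorem.

**Lemma 2** ([10]). *A vector $u\in\mathbb R_+^E$ is a nonnegative combination of incidence vectors of cycles if and only if $u_e\le u\langle\delta(S)\setminus e\rangle$ for all $S\subset N$ and $e\in\delta(S)$.*

### 3.1. Upper bound

**Theorem 1.** *If $x\in\mathbb R_+^E$ satisfies (3) and $x^0\in\mathcal X(\mathrm{NDP})$, then $x+2x^0\in\mathcal X(\mathrm{SDC})$. Any routing that fits in $x^0$ may be kept. Consequently,*

$$\mathrm{IP}(\mathrm{SNP})\le\mathrm{IP}(\mathrm{SDC})\le\mathrm{IP}(\mathrm{GNP})+2\,\mathrm{IP}(\mathrm{NDP})\le3\,\mathrm{IP}(\mathrm{GNP}),$$

*and the same holds with* LP *in place of* IP.

**Proof.** Fix a routing that fits in $x^0$. Let $w=x+x^0$, and for each edge $e$ define

$$\lambda_e=\min\{w\langle\delta(S)\setminus e\rangle: e\in\delta(S)\},\qquad u_e=\min\{w_e,\lambda_e\}.$$

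We first show that $Y_{ij}\le u_e$ for $e=[ij]$. Let $S$ attain $\lambda_e$, with $i\in S$. The commodities from $S$ to $N\setminus S$ send at most $d(S)$ units on $(ij)$. Every other path through $(ij)$ also uses an arc entering $S$, and this arc is not $(ji)$ because the path is simple. Hence, by (3),

$$Y_{ij}\le d(S)+x^0\langle\delta(S)\setminus e\rangle\le w\langle\delta(S)\setminus e\rangle=\lambda_e.$$

Also $Y_{ij}\le x^0_e\le w_e$, so $Y_{ij}\le u_e$.

Next we show that $u$ satisfies the condition of Lemma 2. Let $D$ be a cut containing $e$, and let $B=\{f\in D\setminus e:u_f<w_f\}$. For $f\in B$ choose a cut $D_f\ni f$ with $w\langle D_f\setminus f\rangle=u_f$. If $e\in D_f$ for some $f\in B$, then $u_e\le w_e\le u_f\le u\langle D\setminus e\rangle$.

Otherwise, let $D'$ be the symmetric difference of $D$ and all $D_f$, $f\in B$. This is a cut containing $e$. An edge $f\in B$ occurs in both $D$ and $D_f$, so it belongs to $D'$ only if it also occurs in some other $D_{f'}$. Thus every edge of $D'\setminus e$ lies in $D\setminus(B\cup e)$ or in some $D_f\setminus f$, and

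$$u_e\le w\langle D'\setminus e\rangle\le w\langle D\setminus(B\cup e)\rangle+\sum_{f\in B}u_f=u\langle D\setminus e\rangle.$$

By Lemma 2, $u$ is a combination of cycles $C$ with weights $\zeta_C\ge0$. Reserve $\zeta_C$ on both orientations of $C$. Each arc of $e$ then carries slack $u_e$. So (1) holds without its chord term, and the left-hand side of (2) is at most $x_e^0+u_e\le x_e+2x^0_e$.

The cost bounds follow by taking $x$ and $x^0$ optimal for GNP and NDP. If both are integral, so is $x+2x^0$. ∎

### 3.2. Tightness

**Proposition 1.** *For all integers $m\ge2$ and $0\le D\le m-2$, there is an instance with symmetric demands in which NDP, GNP and SNP have optimal costs $D$, $m$ and $m+2D$, for both integral and continuous capacities.*

**Proof.** The nodes are $s,t,v_1,\dots,v_m$. Edges $[sv_i]$ cost $0$, edges $[v_it]$ cost $1$, and all other edges cost $2m$. Let $d_{[sv_i]}=1$ for all $i$, and $d_{[st]}=D$. All other demands are zero. Clearly NDP costs $D$.

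Install two units on each $[sv_i]$ and one unit on each $[v_it]$. Route each demand $d_{[sv_i]}$ directly, and $d_{[st]}$ on $D$ of the paths $(s,v_i,t)$. If $[v_it]$ fails, choose these paths to avoid $v_i$. If $[sv_i]$ fails, route its demand on $(s,v_j,t,v_i)$ for some $j\ne i$, which leaves $m-2$ paths for $d_{[st]}$. Thus $\mathrm{IP}(\mathrm{GNP})\le m$.

Let $\mu=1$ on the edges $[sv_i]$ and $\mu=0$ elsewhere. A cycle with an edge of cost $2m$ satisfies (4), since $\mu\langle E\rangle=m$. Any other cycle has the form $(s,v_i,t,v_j)$ and satisfies (4) with equality. Under $h+\mu$, the distance from $s$ to $v_i$ is $1$ and the distance from $s$ to $t$ is $2$. Lemma 1 gives $\mathrm{LP}(\mathrm{SNP})\ge m+2D$. By Theorem 1, both bounds are equalities. ∎

Taking $D=m-2$ gives the ratio $3-4/m$ and completes the first row of Table 1.

## 4. Metric costs

Throughout this section $h$ is metric and demands are symmetric. Direct routing is then optimal for NDP, because any feasible solution satisfies

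$$h\cdot x\ge\tfrac12\sum_{[ij]\in E}h_{[ij]}(Y_{ij}+Y_{ji})\ge\sum_{e\in E}d_eh_e.$$

Thus $\mathrm{LP}(\mathrm{NDP})=\sum_ed_eh_e$. Define

$$\beta=\min\{h\cdot x:\ x\in\mathcal X(\mathrm{NDP}),\ x\text{ satisfies the node inequalities}\}.$$

With arc-flow variables this is a linear program of polynomial size, and $\beta\le\mathrm{LP}(\mathrm{GNP})$.

### 4.1. Upper bound

**Theorem 2.** *For metric costs and symmetric demands,*

$$\mathrm{LP}(\mathrm{SNP})\le\beta+\mathrm{LP}(\mathrm{NDP})\le\mathrm{LP}(\mathrm{GNP})+\mathrm{LP}(\mathrm{NDP})\le2\,\mathrm{LP}(\mathrm{GNP}).$$

**Proof.** Let $\mu$ be admissible. Since $h$ is metric, $h\le\mathrm{dist}_{h+\mu}\le h+\mu$. Replacing $\mu$ by $\mathrm{dist}_{h+\mu}-h$ therefore preserves admissibility and all distances. So we may assume that $h+\mu$ is metric, and by Lemma 1 it suffices to prove

$$\sum_{e\in E}d_e\mu_e\le\beta. \tag{6}$$

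In this proof we write $h_{uv}$ for $h_{[uv]}$, and similarly for other vectors. For a triangle $T$ on nodes $s,t,v$, the triangle inequality and (4) give $2(h_{st}+\mu_{st})\le(h+\mu)\langle T\rangle\le2h\langle T\rangle$. Hence

$$\mu_{st}\le h_{sv}+h_{vt}. \tag{7}$$

Call an edge $e$ *heavy* if $\mu_e>h_e$. By (4), the heavy edges form a forest. Let

$$\nu_e=\max\{\mu_e-h_e,0\},\qquad \nu(v)=\nu\langle\delta(v)\rangle.$$

We will give the node inequality of $v$ and $e\in\delta(v)$ the multiplier $\nu_e/2$. Variable $x_{uv}$ then receives the total coefficient $\sigma_{uv}/2$, where

$$\sigma_{uv}=\nu(u)+\nu(v)-2\nu_{uv}.$$

The first claim shows that this coefficient does not exceed the cost of the edge.

**Claim 1.** *For every edge $[uv]$, $\sigma_{uv}\le2h_{uv}$.*

**Proof.** Let $A$ be the set of nodes other than $v$ joined to $u$ by a heavy edge. Let $B$ be the set of nodes other than $u$ joined to $v$ by a heavy edge. Then $\sigma_{uv}=\sum_{a\in A}\nu_{ua}+\sum_{b\in B}\nu_{vb}$, and $|A\cap B|\le1$ because the heavy edges form a forest. We may assume $A\cup B\neq\emptyset$. In describing a cycle, a set stands for its nodes in any order.

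*Case 1. One of the sets is empty.* Say $A=\emptyset$ and $B=\{b_1,\dots,b_q\}$. The cycle $(v,u,b_1,\dots,b_q)$ costs at most $2h_{uv}+2\sum_ih_{vb_i}$. The edges $[vb_i]$ with $i<q$ are chords, and each of $[uv]$, $[ub_q]$, $[vb_q]$ is an edge or a chord of the cycle. By (4),

$$\mu_{uv}+\mu_{ub_q}+\mu_{vb_q}+2\sum_{i<q}\mu_{vb_i}\le2h_{uv}+2\sum_{i\le q}h_{vb_i}.$$

Since $h+\mu$ is metric and $h_{ub_q}\le h_{uv}+h_{vb_q}$, we also have $\mu_{vb_q}\le\mu_{uv}+\mu_{ub_q}+2h_{uv}$. Adding the two inequalities gives $2\sigma_{uv}\le4h_{uv}$.

*Case 2. The sets are nonempty and disjoint.* The cycle $(u,B,A,v)$ costs at most

$$4h_{uv}+2\sum_{a\in A}h_{ua}+2\sum_{b\in B}h_{vb}.$$

All edges $[ua]$, $a\in A$, and $[vb]$, $b\in B$, are chords. So (4) gives $2\sigma_{uv}\le4h_{uv}$.

*Case 3. $A\cap B=\{w\}$.* The cycle $(u,B\setminus w,w,A\setminus w,v)$ costs at most

$$3h_{uv}+h_{uw}+h_{vw}+2\sum_{a\in A\setminus w}h_{ua}+2\sum_{b\in B\setminus w}h_{vb}.$$

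The edges in the two sums are chords, and each of $[uw]$, $[vw]$ is an edge or a chord of the cycle. So (4) gives $2\sigma_{uv}-\nu_{uw}-\nu_{vw}\le3h_{uv}$. For the triangle $(u,v,w)$, it gives $\nu_{uw}+\nu_{vw}\le h_{uv}$. Adding these completes the proof of the claim. ∎

By Claim 1, the residual costs $r_e=h_e-\sigma_e/2$ are nonnegative. For an $s$–$t$ path $P$ with set of internal nodes $I$, define

$$\Phi(P)=r\langle P\rangle+\frac{\nu(s)+\nu(t)}2=h\langle P\rangle+\nu\langle P\rangle-\sum_{v\in I}\nu(v).$$

The second claim shows that the residual costs and the multipliers together pay for the protection of each commodity.

**Claim 2.** *For every $s$–$t$ path $P$, $\mu_{st}\le\Phi(P)$.*

**Proof.** We use induction on $|P|$. For a single edge, $\Phi(P)=h_{st}+\nu_{st}\ge\mu_{st}$, with equality if the edge is heavy. Let $|P|\ge2$.

Suppose first that a heavy edge $e\ne[st]$ joins two nonconsecutive nodes of $P$. Let $Q$ be the subpath between them. By induction, $\Phi(e)=\mu_e\le\Phi(Q)$, and so $r_e\le r\langle Q\rangle$. Replacing $Q$ by $e$ gives an $s$–$t$ path $P'$ with fewer edges. By induction again, $\mu_{st}\le\Phi(P')\le\Phi(P)$.

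Now suppose there is no such edge. Let $H$ be the set of heavy edges with an end in $I$ and no end in $\{s,t\}$. A heavy edge with an end in $I$ is of one of three kinds.

- It is the first or last edge of $P$. It is counted once in $\sum_{v\in I}\nu(v)$ and once in $\nu\langle P\rangle$.
- It is another edge of $P$. It is counted twice in $\sum_{v\in I}\nu(v)$ and once in $\nu\langle P\rangle$.
- It joins $I$ to a node off $P$. It is counted once in $\sum_{v\in I}\nu(v)$ and not in $\nu\langle P\rangle$.

The last two kinds make up $H$. Therefore $\Phi(P)=h\langle P\rangle-\nu\langle H\rangle$. If $H=\emptyset$, the claim follows from (7) with any $v\in I$.

If $H\ne\emptyset$, color the ends of its edges red and blue so that each edge of $H$ has one end of each color. This is possible because $H$ is a forest. Walk along $P$ from $s$ to $t$, making a round trip on each edge of $H\setminus P$ whose end off $P$ is red. Walk back along $P$, making a round trip on each remaining edge of $H\setminus P$. The outward walk visits all red nodes, and the return walk visits all blue nodes. Shortcutting, as in the classical tree-doubling tour construction, gives a cycle

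$$C=(s,\ \text{red nodes},\ t,\ \text{blue nodes})\quad\text{with}\quad h\langle C\rangle\le2h\langle P\rangle+2h\langle H\rangle.$$

Both colors occur, so $[st]$ is a chord of $C$. No red node is next to a blue node on $C$, so every edge of $H$ is a chord as well. By (4), $\mu_{st}+\mu\langle H\rangle\le h\langle P\rangle+h\langle H\rangle$. That is, $\mu_{st}\le h\langle P\rangle-\nu\langle H\rangle=\Phi(P)$. ∎

Finally, let $x$ attain $\beta$, and take a routing that fits in $x$. Sum Claim 2 over its paths, weighted by their flows. By symmetry, each node $v$ sends and receives $d(v)$ units. Using $r\ge0$ and the node inequalities, we obtain

$$\begin{aligned}
2\sum_{e\in E}d_e\mu_e&\le\sum_{[ij]\in E}r_{ij}(Y_{ij}+Y_{ji})+\sum_{v\in N}\nu(v)\,d(v)\\
&\le2\sum_{e\in E}r_ex_e+\sum_{v\in N}\sum_{e\in\delta(v)}\nu_e\,x\langle\delta(v)\setminus e\rangle\\
&=\sum_{e\in E}(2r_e+\sigma_e)x_e=2\beta.
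\end{aligned}$$

This proves (6). ∎

Rounding up the capacities of an optimal continuous solution gives an integral version, with an error that does not depend on the demands.

**Corollary 1.** *For metric costs and symmetric demands, $\mathrm{IP}(\mathrm{SNP})\le\mathrm{IP}(\mathrm{GNP})+\mathrm{IP}(\mathrm{NDP})+h\langle E\rangle$.*

### 4.2. Tightness

The experiments in [1] use Euclidean costs in the plane. Theorem 2 cannot be improved even for such costs.

**Proposition 2.** *For every $\theta\in[0,1]$, there is a sequence of instances with symmetric demands and Euclidean costs in the plane for which*

$$\frac{\mathrm{LP}(\mathrm{NDP})}{\mathrm{LP}(\mathrm{GNP})}\to\theta\qquad\text{and}\qquad\frac{\mathrm{LP}(\mathrm{SNP})}{\mathrm{LP}(\mathrm{GNP})}\to1+\theta.$$

**Proof.** Let $m\ge3$ and $D=\lfloor\theta(m-2)\rfloor$. Place $s$ at $(0,0)$ and $t$ at $(m^2,0)$. At each integer point $(j,i)$ with $1\le j<m^2$ and $1\le i\le m$, place two nodes, called *twins*. The demand is $1$ between each pair of twins, $D$ between $s$ and $t$, and zero otherwise. Then $\mathrm{LP}(\mathrm{NDP})=Dm^2$.

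Let $P_i$ be the path from $s$ to $t$ through all nodes at height $i$, from left to right. Its length is at most $m^2+2m$. On each $P_i$, install two units on the twin edges and one unit on the other edges. Route the twin demands directly, which leaves one free unit along each path.

A failure destroys at most one path $P_i$. If a twin edge fails, its demand is sent along the two remaining pieces of $P_i$ and one other path. In all cases at least $m-2$ paths remain for the demand between $s$ and $t$. Hence $\mathrm{LP}(\mathrm{GNP})\le m^3+2m^2$.

Let $\mu=1$ on the twin edges and $\mu=0$ elsewhere. If a twin edge lies on a cycle $C$, then two edges of $C$ leave its pair. If it is a chord, then four do. An edge leaves at most two pairs, and an edge that leaves a pair has length at least one. So (4) holds. Under $h+\mu$, twins are at distance $1$, and $s$ and $t$ are at distance $m^2$. Lemma 1 gives

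$$\mathrm{LP}(\mathrm{SNP})\ge Dm^2+m^3-m.$$

Together with Theorem 2, these bounds give $\mathrm{LP}(\mathrm{GNP})=m^3+O(m^2)$ and $\mathrm{LP}(\mathrm{SNP})=Dm^2+m^3+O(m^2)$. ∎

Taking $\theta=1$ completes the second row of Table 1. The optimal values are continuous in $h$, so the twins may also be placed at distinct points.

### 4.3. The role of chords

For arbitrary costs, SDC and SNP have the same worst case. For metric costs they do not, so chord protection is necessary in Theorem 2.

**Proposition 3.** *For every $m\ge2$, there is an instance with metric costs and symmetric demands such that $\mathrm{IP}(\mathrm{GNP})\le6m+10$ and $\mathrm{LP}(\mathrm{SDC})\ge14m$. Thus the worst-case ratio of SDC to GNP on such instances is at least $7/3$.*

**Proof.** The nodes are $a,b,w$ and $s_i,v_i$ for $1\le i\le m$. Let $h$ be the shortest-path metric of the graph with edges $[s_ia]$, $[s_ib]$, $[s_iv_i]$ of length $1$ and edges $[v_iw]$ of length $2$. The nonzero demands are $d_{[s_iv_i]}=d_{[s_iw]}=1$ and $d_{[ab]}=m$.

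Install two units on each $[s_iv_i]$, and one unit on each of $[s_ia]$, $[s_ib]$, $[v_iw]$, $[ab]$, $[aw]$, $[bw]$. The cost is $6m+10$. Without failures, send one unit on each of the paths $(s_i,v_i)$, $(s_i,v_i,w)$ and $(a,s_i,b)$. If an edge used by these three paths fails, move the unit on $(a,s_i,b)$ to $[ab]$. If the failed edge is $[v_iw]$ or $[s_iv_i]$, also route $d_{[s_iw]}$ on $(s_i,a,w)$. If it is $[s_iv_i]$, also route $d_{[s_iv_i]}$ on $(s_i,b,w,v_i)$. So the design is feasible for GNP.

Let $V=\{v_1,\dots,v_m\}$. Set $\mu_{[s_iv_i]}=3$, and $\mu_e=h_e-2|e\cap V|$ for every other edge. Then $\mu\ge0$. A node $v_i$ on a cycle $C$ contributes $0$ to $h\langle C\rangle-\mu\langle C\rangle$ if $[s_iv_i]\in C$, and $4$ otherwise. Hence $\mu\langle C\rangle\le h\langle C\rangle$ for all cycles.

The lengths $h+\mu$ are:

- $2$ on $[s_ia]$, $[s_ib]$, $[v_ia]$, $[v_ib]$ and $[v_iw]$;
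- $6$ on $[s_iw]$;
- $8$ on $[aw]$ and $[bw]$;
- $4$ on all other edges.

Assign potentials $0$ to the $s_i$, $2$ to $a$ and $b$, $4$ to the $v_i$, and $6$ to $w$. No edge is shorter than the potential difference of its ends. So $s_i$ is at distance at least $4$ from $v_i$ and at least $6$ from $w$. The distance between $a$ and $b$ is $4$, because every edge has length at least $2$. Lemma 1 for SDC gives the bound $4m+6m+4m$. ∎

### 4.4. Generating the p-cycles

Pricing p-cycle variables is $\mathcal{NP}$-hard in general [8]. Exact pricing is not needed to attain the bound of Theorem 2. We use the ellipsoid method with a weaker oracle, in the manner of Carr and Vempala [2].

**Proposition 4.** *For rational metric costs and rational symmetric demands, a solution of SNP with continuous capacities and cost at most $\beta+\mathrm{LP}(\mathrm{NDP})$ can be found in polynomial time.*

**Proof.** Suppose that $\mu\ge0$, that $h+\mu$ is metric, and that $\sum_ed_e\mu_e>\beta$. We first show how to find a violated inequality (4). A cycle of heavy edges gives one immediately.

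If there is no such cycle, the proof of (6) uses (4) only for triangles, for one further cycle per edge in Claim 1, and for the cycles in Claim 2. Check the first two groups. If they hold, then $r\ge0$, and Claim 2 is needed only for one $r$-shortest path per pair of nodes. Its induction either settles a path of $q\ge2$ edges with one cycle, or replaces it by two paths with $q_1,q_2\ge2$ edges and $q_1+q_2=q+1$. Each path thus produces at most $q-1$ cycles. All these cycles can be listed in polynomial time, and since (6) fails, one of them violates (4).

Now consider the maximum of $\sum_ed_e\mu_e$ subject to $\mu\ge0$, the triangle inequalities for $h+\mu$, and any subfamily of (4). If finite, this maximum has encoding length bounded by a fixed polynomial in the input size. So we can choose $\epsilon>0$ of polynomial encoding length such that no such maximum lies in $(\beta,\beta+\epsilon)$.

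Apply the ellipsoid method [6] to the full system together with $\sum_ed_e\mu_e\ge\beta+\epsilon$. The oracle above separates every point. The method therefore ends with a family of polynomially many cycles for which the system is already infeasible. For this family the maximum is at most $\beta$.

The duality in Lemma 1 and the replacement of $\mu$ in the proof of Theorem 2 apply to any family of cycles. Hence (5), restricted to this family, has value at most $\beta+\mathrm{LP}(\mathrm{NDP})$. Written with arc flows, it is a linear program of polynomial size. ∎

## 5. Concluding remarks

We showed that the extra cost of p-cycles over global rerouting is controlled by the cost of the unprotected network, however expensive survivability itself may be. The best coefficient is two in general, and one for metric costs with symmetric demands and continuous capacities.

The results also give a worst-case guarantee for partition inequalities. By Theorem 1, NDP together with (3) bounds SNP from below within a factor of three. Under the assumptions of Theorem 2, the $|N|(|N|-1)$ node inequalities already give a factor of two. This complements the computational success of cuts from unbalanced partitions in [1].

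Two questions remain open. For metric costs with asymmetric demands, or with integral capacities, our results place the worst-case ratio of SNP to GNP only between $2$ and $3$. For SDC with metric costs, they place it between $7/3$ and $3$.
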